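# The Strategic VC-Dimension of Linear Classifiers via Nested Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Test points that alter their features to obtain a preferred label can make learning much harder. Sundaram, Vullikanti, Xu and Yao (2021) showed that, statistically, this does not happen for linear classifiers in $\mathbb R^d$ when manipulation costs come from a common seminorm $l$. Whatever the preferences, the *strategic VC-dimension* equals $d+1-\dim(V_l)$, where $V_l$ is the space of free moves. We give a short proof of this theorem directly from the definitions. The upper bound combines the textbook argument for non-strategic halfspaces with one observation: of two concentric balls, one contains the other. It needs no dual norm, no formula for the distance to a hyperplane, and no separate treatment of degenerate classifiers.

## 1. Introduction

People who know how they will be classified may adjust what they report. Some want the positive label, some want the negative one, and they differ in how much they will pay for it. Sundaram et al. (2021; 2023) model this by giving each data point a real-valued *preference*. They show that the sample complexity of learning is then controlled by the *strategic VC-dimension* (SVC), which is the VC-dimension of the labelings observed after manipulation.

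In general, SVC can be arbitrarily larger than the standard VC-dimension. The main theorem of Sundaram et al. (2021, Theorem 3) determines it exactly for linear classifiers with an instance-invariant seminorm cost, and shows that it never exceeds $d+1$. This paper gives a simpler proof of that theorem.

### 1.1 Overview of Our Results

**A Direct Proof.** We prove the full statement, for every seminorm and for preferences of arbitrary signs and magnitudes (Theorem 1).

- **Upper bound.** An affine dependence among the points specifies a label pattern through the signs of its coefficients. Under this pattern some points get their preferred label (the *winners*) and the others do not (the *losers*). The weighted sums of the moves available to each group form a ball about the origin. Negating the dependence exchanges the groups, so we may assume that the losers have the larger ball. The losers can then cancel the winners' moves without changing their own labels. The moved points satisfy the same dependence, so no halfspace gives them the pattern.
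- **Lower bound.** The vertices of a large simplex can be shattered with a margin that no affordable move overcomes.

**Extensions.** The same proof allows each point its own tie-breaking rule (Proposition 1). It also allows asymmetric norms when all preferences have the same sign (Proposition 2).

### 1.2 Related Work and Comparison

Closest to our work is the proof of Sundaram et al. (2021, Appendix D), the only earlier proof of the full statement that we know. It extends the proof of Cullina et al. (2018, Theorem 2) for the adversarial setting, where all points have the same budget. Its upper bound has five steps:

1. Quote a formula for the cost of reaching a hyperplane in terms of the dual seminorm $l^*$.
2. Normalize to $l^*(w)=1$ and derive a linear score, by cases on the sign of the preference.
3. Set aside the classifiers with $w\not\perp V_l$, and later show that they add no new pattern.
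4. Find a vector orthogonal to all score vectors by counting dimensions.
5. Handle zero scores by showing that two particular patterns cannot both occur.

One can shorten that proof by citing the theorem of Wenocur and Dudley (1981) on positivity sets of affine families of functions. The citation absorbs steps 4 and 5 but leaves steps 1–3. Our proof keeps only the dimension count, and replaces the other four steps with the rule for adding two balls. It never computes a best response or a score.

Several of our ingredients are old. Excluding the sign pattern of an affine dependence goes back to Radon (1921). Cullina et al. (2018) also give a second proof of the adversarial bound in their appendix. As we recall it (we have not rechecked its details), it applies a Radon-type argument to convex combinations of perturbations from a single ball. We therefore credit them with the idea of applying Radon's argument to manipulated points. What we add is the comparison of two Minkowski sums, which handles unequal budgets, zero preferences and free directions in one step. Our lower bound is an explicit form of the scaling construction used in both papers.

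Other results address different cases. With a single positive preference and Euclidean cost, manipulation just translates the halfspace (see, e.g., Trachtenberg and Rosenfeld, 2025). Filmus et al. (2026) prove learnability for broad families of definable classifiers and costs, with general bounds that do not give the exact dimension.

## 2. Model

**Basic Setup.** A data point has a feature vector $x\in\mathbb R^d$ and a preference $r$ from a nonempty set $R\subseteq\mathbb R$. Its true label does not enter the definition of SVC. Its *preferred label* is $s=+1$ if $r\ge0$ and $s=-1$ if $r<0$. The class $\mathcal H_d$ consists of the classifiers $h=(w,b)\in\mathbb R^{d+1}$, where $h(z)=+1$ if $w\cdot z+b\ge0$ and $h(z)=-1$ otherwise.

**Manipulation Costs.** Moving from $x$ to $z$ costs $c(z;x)=l(z-x)$, where $l$ is a seminorm. For $t\ge0$ let $B_t=\{u:l(u)\le t\}$. These balls satisfy

$$
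\lambda B_t=B_{|\lambda|t}\quad(\lambda\neq0),\qquad B_t+B_{t'}=B_{t+t'}. \tag{1}
$$

The first identity is homogeneity. In the second, "$\subseteq$" is the triangle inequality. For "$\supseteq$", write $u=\frac{t}{t+t'}u+\frac{t'}{t+t'}u$, or $u=u+0$ if $t=t'=0$.

Let $V_l$ be the largest linear subspace contained in $B_1$. Then $V_l=B_0$, because $B_0$ is a subspace and $l$ vanishes on any line through the origin on which it is bounded.

**The Outcome of Manipulation.** A point gains $|r|$ from receiving its preferred label, so it will pay up to $|r|$ for it. Its label after manipulation is therefore

$$
\tilde h(x,r)=\begin{cases}\ \ s&\text{if } h(x+u)=s\text{ for some }u\in B_{|r|},\\ -s&\text{otherwise.}\end{cases}\tag{2}
$$

This is the rule, including the resolution of ties, that Sundaram et al. use in their proof. Section 3.2 treats other ways of resolving ties.

**Definition 1** (Sundaram et al., 2021)**.** The points $(x_1,r_1),\dots,(x_n,r_n)\in\mathbb R^d\times R$ are *shattered* if every pattern in $\{+1,-1\}^n$ equals $(\tilde h(x_i,r_i))_{i=1}^n$ for some $h\in\mathcal H_d$. The *strategic VC-dimension* $\mathrm{SVC}(\mathcal H_d,R,c)$ is the supremum of the $n$ for which some $n$ points are shattered.

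## 3. Strategic Linear Classification

### 3.1 Strategic VC-Dimension of Linear Classifiers

We now prove the main theorem. Its original statement assumes that $R$ is bounded, which we do not need.

**Theorem 1** (Sundaram et al., 2021, Theorem 3)**.** *Let $c(z;x)=l(z-x)$ for a seminorm $l$ on $\mathbb R^d$. For every nonempty $R\subseteq\mathbb R$,*

$$\mathrm{SVC}(\mathcal H_d,R,c)=d+1-\dim(V_l).$$

*In particular, the value is $d+1$ when $l$ is a norm.*

Write $k=d-\dim(V_l)=\dim(V_l^\perp)$.

**Proof of $\mathrm{SVC}\le k+1$.** Take at least $k+2$ points $(x_i,r_i)$, with preferred labels $s_i$. By (1), $V_l+B_t=B_t$, so projecting each $x_i$ onto $V_l^\perp$ changes no outcome. After this projection the $x_i$ are affinely dependent:

$$\sum_i\lambda_ix_i=0,\qquad\sum_i\lambda_i=0,\qquad\lambda\ne0.$$

Discard the points with $\lambda_i=0$. Split the rest into winners $W=\{i:\operatorname{sgn}\lambda_i=s_i\}$ and losers $L=\{i:\operatorname{sgn}\lambda_i=-s_i\}$, and put

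$$A=\sum_{i\in W}\lambda_iB_{|r_i|},\qquad C=-\sum_{i\in L}\lambda_iB_{|r_i|}.$$

By (1), each of these sets is a ball $B_t$, or $\{0\}$ for an empty sum. Hence one contains the other. Replacing $\lambda$ by $-\lambda$ exchanges them, so we may assume $A\subseteq C$.

Suppose that some $h=(w,b)$ has $\tilde h(x_i,r_i)=\operatorname{sgn}\lambda_i$ for all $i$. By (2), the equality

$$h(x_i+u_i)=\operatorname{sgn}\lambda_i\tag{3}$$

holds for *some* $u_i\in B_{|r_i|}$ if $i\in W$, and for *every* $u_i\in B_{|r_i|}$ if $i\in L$. Choose such moves $u_i$ for the winners. Since $A\subseteq C$, we can then choose moves $u_i\in B_{|r_i|}$ for the losers so that $\sum_i\lambda_iu_i=0$. Therefore

$$\sum_i\lambda_i\big(w\cdot(x_i+u_i)+b\big)=0.$$

By (3), every term of this sum is nonnegative, and the terms with $\lambda_i<0$ are positive. There is such a term because $\sum_i\lambda_i=0$. This contradiction shows that the points are not shattered. $\square$

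**Proof of $\mathrm{SVC}\ge k+1$.** Fix $r\in R$ and an orthonormal basis $e_1,\dots,e_k$ of $V_l^\perp$. Projection onto $V_l^\perp$ preserves $l$, and $l$ is a norm on this finite-dimensional space. By the equivalence of norms, there is an $M>0$ with $\sum_j|e_j\cdot u|<M$ for all $u\in B_{|r|}$.

Give preference $r$ to each of the points $x_0=0$ and $x_j=2Me_j$ for $1\le j\le k$. For a pattern $(y_0,\dots,y_k)$, take $w=\sum_{j=1}^ky_je_j$ and $b=y_0M$. Then $y_j(w\cdot x_j+b)\ge M$ for $0\le j\le k$, while $|w\cdot u|<M$ on $B_{|r|}$. Thus $h$ equals $y_j$ throughout $x_j+B_{|r|}$, and (2) gives $\tilde h(x_j,r)=y_j$. $\square$

### 3.2 Other Tie-Breaking Rules and Asymmetric Costs

Rule (2) resolves ties in favor of the preferred label. When they set up their model, Sundaram et al. also mention a worst-case convention, which amounts to resolving each point's ties against its true label. The next result covers both conventions.

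**Proposition 1.** *Theorem 1 remains true if each data point resolves ties in favor of a fixed label of its own, independent of $h$.*

Sundaram et al. list asymmetric costs as a direction for further work. Call $l:\mathbb R^d\to\mathbb R_{\ge0}$ an *asymmetric norm* if it is subadditive, satisfies $l(tu)=t\,l(u)$ for $t\ge0$, and vanishes only at the origin.

**Proposition 2.** *Let $c(z;x)=l(z-x)$ for an asymmetric norm $l$. If all preferences in $R$ have the same preferred label, then $\mathrm{SVC}(\mathcal H_d,R,c)=d+1$.*

In both cases the main point is that $A$ and $C$ are still nested. Appendix A gives the details.

## 4. Summary

The exact strategic VC-dimension of linear classifiers follows from the classical argument for halfspaces and the fact that concentric balls are nested. The proof also explains why preferences do not affect the answer: they only decide which of the two patterns $\pm\operatorname{sgn}\lambda$ is excluded. If each point has its own seminorm, the sets $A$ and $C$ need not be comparable. In that setting SVC can be infinite even in the plane (Sundaram et al., 2021, Theorem 2).

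## A. Omitted Proofs from Section 3.2

### A.1 Proof of Proposition 1

Let $\tau$ be the label that a point $(x,r)$ favors in a tie.

- If $r=0$, its best responses form the set $x+B_0$, so (2) holds with $s=\tau$.
- If $r\ne0$ and $\tau=s$, then (2) is unchanged.
- If $r\ne0$ and $\tau=-s$, the point moves only for a strict gain. Then (2) holds with $B_{|r|}$ replaced by the open ball $\{u:l(u)<|r|\}$.

The upper bound does not depend on how the labels $s_i$ were chosen, so only the open balls need attention. The proof of (1) shows that a nonzero multiple of an open ball is an open ball. It also shows that an open ball of radius $t>0$ plus a nonempty open or closed ball of radius $t'$ is the open ball of radius $t+t'$. The nonempty open and closed balls about the origin, together with $\{0\}$, are totally ordered by inclusion. Hence $A$ and $C$ are nested, and the upper bound follows as before.

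The lower bound is unchanged, because its classifiers are constant on each closed ball $x_j+B_{|r|}$. $\square$

### A.2 Proof of Proposition 2

Here $B_0=\{0\}$ and $k=d$, and (1) still holds for $\lambda>0$. Let $s$ be the common preferred label. The coefficients $\lambda_i$ for $i\in W$ and $-\lambda_i$ for $i\in L$ all have sign $s$. So each of $A$ and $C$ has the form $sB_t$ or $\{0\}$, and they are nested. The rest of the upper bound is unchanged.

The lower bound needs only that $B_{|r|}$ is bounded. The function $l$ is finite and convex, hence continuous, so it has a positive minimum on the Euclidean unit sphere. Positive homogeneity then gives the bound. $\square$
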